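# Symbolic self-triggered control with the fewest communications up to a disturbance margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-triggered control of Lipschitz plants with bounded additive disturbances, under reachability and safety specifications imposed at the time steps. For any disturbance bound $\delta\ge0$ and margin $\gamma>0$, we synthesize a symbolic controller that is valid under $\delta$ wherever some self-triggered controller is valid under $\delta+\gamma$. In the worst case it communicates no more often than any such competitor, however long the competitor holds its inputs. In fixed dimension $n$, the symbolic model has $O(\gamma^{-n})$ states. For sampled differential equations, and for undisturbed discrete-time plants, holds of $O(\gamma^{-n})$ steps suffice, and synthesis takes time polynomial in $1/\gamma$ and the number of quantized inputs. For disturbed discrete-time plants with $n\ge2$, holds of $\exp\Theta(\sqrt{\gamma^{-n}\log(1/\gamma)})$ steps are sufficient and, in the worst case, necessary. Synthesis then takes time $\exp(\gamma^{-n/3+o(1)})$ per quantized input, and the exponent $n/3$ is optimal under the Exponential Time Hypothesis.

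## I. Introduction

A self-triggered controller tells the plant which input to apply and how long to hold it before reporting its state again [2]. Its purpose is to save communications. It is therefore natural to ask for a controller that completes a task with as few communications as possible.

Hashimoto, Saoud, Kishida, Ushio and Dimarogonas [1] gave a symbolic design for undisturbed discrete-time Lipschitz plants with reachability and safety specifications. Their Theorem 1 states that the controller is valid if the computed winning set contains the initial set. It gives no conclusion when this test fails, and it does not compare the number of communications with that of other controllers. The user must also choose a maximal hold $M_{\max}$, and a hold of $m$ steps multiplies the quantization error by $L^m$, where $L$ is the Lipschitz constant.

Pruekprasert, Eberhart and Dubut [3], [4] extended the approach to nondeterministic continuous-time plants, temporal logic, and a threshold on the average signal length. They also fix a maximal length and prove soundness. For linear plants, nearly maximal average inter-sample times are studied in [5]. The closest converse results are those of Liu [6], [7] and of Reissig and Rungger [8]. Liu proves completeness up to a disturbance margin when the state is measured periodically. Reissig and Rungger prove that symbolic optimal costs converge as the discretization is refined. These results do not determine how long the holds must be for optimality, or what it costs to optimize over them.

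This paper answers both questions. Let $V_\delta(x)$ be the least worst-case number of communications from $x$ under disturbances bounded by $\delta$, over all self-triggered controllers. We construct a controller that, under $\delta$, uses at most $J(x)$ communications, where
$$V_\delta(x)\le J(x)\le V_{\delta+\gamma}(x).\tag{1}$$
The grid spacing is proportional to $\gamma$, whatever the length of the holds. The remaining costs, in fixed dimension $n$, are as follows.

| Plant | Longest hold | Time per quantized input |
|---|---|---|
| Sampled differential equation | $O(\gamma^{-n})$ | $O(\gamma^{-4n})$ |
| Discrete-time, $\delta=0$, with online prediction | $O(\gamma^{-n})$ | $O(\gamma^{-4n})$ |
| Discrete-time, any $\delta$ | $\exp O(\sqrt{\gamma^{-n}\log(1/\gamma)})$ | $\exp O(\gamma^{-n/3}\log(1/\gamma))$ |

All three bounds on the hold are sharp in the worst case, the last for $n\ge2$ and $\delta=\gamma$. In that case, computing any $J$ that satisfies (1) is NP-hard, and the exponent $n/3$ cannot be lowered unless the Exponential Time Hypothesis (ETH) fails. Whenever the design of [1] succeeds, ours succeeds for all small $\gamma$, with no larger bound on the number of communications (Remark 1).

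Several ideas are borrowed. Comparing two disturbance levels comes from [6]. The analysis of long holds for discrete-time plants uses the theory of automata over one letter [9]–[13]. Repeating loops to change the length of a pseudo-orbit is familiar from chain mixing [14]. The main new steps are Lemma 3, which gives the linear bound for sampled plants, and Lemma 5, which robustly embeds systems of congruences in Lipschitz dynamics of fixed dimension.

*Notation.* The norm is Euclidean. We write $\mathcal B_r(x)$ and $\mathcal B^\circ_r(x)$ for closed and open balls, $\mathcal B_r=\mathcal B_r(0)$, and $+$ for the Minkowski sum. Let $[X]_\eta=X\cap\frac{2\eta}{\sqrt n}\mathbb Z^n$ and $\mathsf{Int}_\eta(X)=\{x:\mathcal B_\eta(x)\subseteq X\}$. The map $Q$ selects a nearest point of $[\mathbb R^n]_\eta$, so $\|Q(x)-x\|\le\eta$. The projection onto a closed convex set $Z$ is $\Pi_Z$.

## II. Problem formulation

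### A. System description

The state lies in $\mathbb R^n$ and the input in a set $U$. At *disturbance level* $\delta\ge0$, the plant is either the discrete-time system
$$x_{k+1}=f(x_k,u_k)+w_k,\qquad\|w_k\|\le\delta,\tag{D}$$
or the sampled system
$$\dot\xi(t)=f(\xi(t),u_k)+w(t)\ \text{ on }[k,k+1),\qquad\|w(t)\|\le\delta,\qquad x_k=\xi(k).\tag{S}$$
In (S), $w$ is measurable and the sampling period is normalized to one. We call $\xi$ a *$\delta$-solution*. The plant of [1] is (D) with $\delta=0$.

**Assumption 1.** The map $f(\cdot,u)$ is $L$-Lipschitz for every $u\in U$, and $\sup_{u\in U}\|f(0,u)\|<\infty$.

Let $F_\delta(x,u)$ be the set of one-step successors of $x$ under $u$. Let $R^m_\delta(x,u)$ be the set of states reached by holding $u$ for exactly $m$ steps. Put $(L_x,\kappa)=(L,1)$ for (D) and $(L_x,\kappa)=(e^L,1+L)$ for (S).

**Lemma 1.** For all $x,x',u$ and $r\ge0$,
$$F_\delta(x,u)\subseteq F_\delta(x',u)+\mathcal B_{L_x\|x-x'\|},\qquad F_\delta(x,u)+\mathcal B_r\subseteq F_{\delta+\kappa r}(x,u).$$

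*Proof.* For (D) both inclusions are immediate. For (S), the first is Grönwall's inequality. For the second, if $\xi$ is a $\delta$-solution on $[0,1]$ and $\|v\|\le r$, then $\xi(t)+tv$ is a $(\delta+r+Lr)$-solution. ∎

### B. Self-triggered strategy

Communications occur at times $0=k_0<k_1<\cdots$. At $k_\ell$ the controller receives $x_{k_\ell}$ and returns a pair $(u,m)$, with $u\in U$ and $m$ a positive integer. The plant holds $u$ until $k_{\ell+1}=k_\ell+m$. The controllers we construct depend only on $x_{k_\ell}$. Those we compare against may use all earlier measurements, and their holds are unrestricted.

### C. Problem statement

Let $X_S$ be a compact safety set, containing a compact target set $X_F$ and an initial set $X_0$. No convexity is assumed. For (D), the second part of Assumption 1 is no restriction: it holds after deleting the useless inputs $u$ with $f(X_S,u)\cap X_S=\emptyset$.

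**Definition 1.** A run *completes with $\ell$ communications* if $x_{k_\ell}\in X_F$ and $x_k\in X_S$ for all $k\le k_\ell$. A controller is *valid at level $\delta$* if all its runs from $X_0$ at that level complete. The *value* $V_\delta(x)$ is the least $\ell$ for which some controller makes all runs from $x$ at level $\delta$ complete with at most $\ell$ communications. It is $\infty$ if there is no such $\ell$.

A pair $(u,m)$ is *$\delta$-safe at $x\in X_S$* if $R^p_\delta(x,u)\subseteq X_S$ for $1\le p\le m$.

**Problem 1.** Given $\delta\ge0$ and $0<\gamma\le1/2$, synthesize a controller that, at level $\delta$, completes from each $x$ with at most $V_{\delta+\gamma}(x)$ communications whenever this value is finite.

Constants in $O(\cdot)$ depend only on $n$ and on upper bounds for $L$, $\delta$, $\sup_u\|f(0,u)\|$ and $\max_{x\in X_S}\|x\|$.

## III. Constructing symbolic models

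We abstract a single time step and describe a hold by iterating that step. We then determine which holds have to be considered.

### A. The symbolic model

Set
$$\rho=\delta+\frac\gamma2,\qquad\eta=\frac{\gamma}{4\kappa(L_x+2)}.$$

**Definition 2.** A *symbolic model* consists of:

- the state set $\widetilde X=[X_S+\mathcal B_\eta]_\eta$, of size $N=O(\gamma^{-n})$;
- the subsets $\widetilde X_S=[\mathsf{Int}_\eta(X_S)]_\eta$ and $\widetilde X_F=[\mathsf{Int}_\eta(X_F)]_\eta$;
- a finite set $\widetilde U\subseteq U$ in which each $u\in U$ has a *representative* $\tilde u$, meaning that
$$F_\delta(x,\tilde u)\subseteq F_\delta(x,u)+\mathcal B_\eta\quad\text{for all }x\in X_S;\tag{2}$$
- a transition map $\widetilde G$ on $\widetilde X\times\widetilde U$ with
$$[F_\delta(q,u)+\mathcal B_{(L_x+1)\eta}]_\eta\subseteq\widetilde G(q,u)\subseteq[F_\delta(q,u)+\mathcal B_{(L_x+2)\eta}]_\eta.\tag{3}$$

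Such a model exists. By the Arzelà–Ascoli theorem, the maps $f(\cdot,u)$ form a totally bounded family on each compact set. A sufficiently fine finite net gives (2), using Grönwall's inequality for (S). If $U\subset\mathbb R^{n_u}$ is bounded and $f$ is also Lipschitz in $u$, then $|\widetilde U|=O(\gamma^{-n_u})$ suffices.

To obtain (3), take any $Y$ within Hausdorff distance $\eta/2$ of $F_\delta(q,u)$ and use $[Y+\mathcal B_{(L_x+3/2)\eta}]_\eta$. This needs one evaluation of $f$ for (D), and a set-valued Euler scheme [16] over one period for (S). Our operation counts refer to synthesis on a given model.

Let $\widetilde G^p(q,u)$ be the $p$-fold iterate with $u$ fixed, where points outside $\widetilde X$ have no successors. A pair $(u,m)$ is *admissible at $q$* if $\widetilde G^p(q,u)\subseteq\widetilde X_S$ for $1\le p\le m$. These sets are then nonempty.

**Lemma 2.** Let $x\in X_S$ and $q\in\widetilde X$ satisfy $\|x-q\|\le\eta$.

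(a) If $u\in\widetilde U$ and $(u,m)$ is admissible at $q$, then $Q(R^p_\delta(x,u))\subseteq\widetilde G^p(q,u)$ for $1\le p\le m$. In particular, $(u,m)$ is $\delta$-safe at $x$.

(b) If $u\in U$ and $(u,m)$ is $\rho$-safe at $x$, then $\widetilde G^p(q,\tilde u)+\mathcal B_\eta\subseteq R^p_\rho(x,u)$ for $1\le p\le m$. In particular, $(\tilde u,m)$ is admissible at $q$.

*Proof.* (a) If $x'\in F_\delta(x,u)$, Lemma 1 gives $Q(x')\in F_\delta(q,u)+\mathcal B_{(L_x+1)\eta}$. Hence $Q(x')\in\widetilde G(q,u)\subseteq\widetilde X_S$, and so $x'\in X_S$. Repeat with $(x',Q(x'))$ in place of $(x,q)$.

(b) By (3), (2) and Lemma 1,
$$\widetilde G(q,\tilde u)+\mathcal B_\eta\subseteq F_\delta(x,\tilde u)+\mathcal B_{(2L_x+3)\eta}\subseteq F_\delta(x,u)+\mathcal B_{(2L_x+4)\eta}\subseteq F_\rho(x,u).$$
This is the case $p=1$. If the claim holds for some $p<m$, then each $q'\in\widetilde G^p(q,\tilde u)$ lies in $R^p_\rho(x,u)\subseteq X_S$. Applying the display with $(q',q')$ in place of $(x,q)$ gives the case $p+1$. ∎

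### B. Long holds for sampled plants

For (S), Grönwall's inequality gives a cube $D$ of side $O(1)$ that contains all $\rho$-solutions on $[0,1]$ starting in $X_S$. Cover $D$ by $K=O(\gamma^{-n})$ closed *cells* of diameter at most $\gamma/(2\kappa)$.

We use the Raikov–Kneser inequality [15]: nonempty compact subsets $A,B$ of the circle $\mathbb R/\theta\mathbb Z$ satisfy
$$\mu(A+B)\ge\min\{\theta,\ \mu(A)+\mu(B)\},\tag{4}$$
where $\mu$ is Lebesgue measure.

**Lemma 3.** For (S), if $(u,m)$ is $\rho$-safe at $x$ and $m\ge65K$, then
$$R^{3K}_\rho(x,u)\subseteq R^m_{\delta+\gamma}(x,u).$$

*Proof.* Let $\xi$ be a $\rho$-solution on $[0,3K]$ from $x$ with input $u$. It is in $X_S$ at integer times, so it stays in $D$. We construct a $(\delta+\gamma)$-solution of duration $m$ with the same endpoints. Call two times *linked* if the values of $\xi$ at these times lie in a common cell.

*Step 1: splicing.* Suppose we follow $\xi$ over intervals $[a_1,b_1],\dots,[a_h,b_h]$ in turn, with $a_1=0$ and $b_h=3K$. Suppose also that, for each $i<h$, we have $b_i-a_i\ge1$ and $b_i$ is linked to $a_{i+1}$.

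On the last unit of time of piece $i<h$, add $(t-b_i+1)(\xi(a_{i+1})-\xi(b_i))$ to $\xi(t)$. The pieces now join continuously. As in Lemma 1, the disturbance grows by at most $\kappa\cdot\gamma/(2\kappa)=\gamma/2$. We obtain a $(\delta+\gamma)$-solution from $x$ to $\xi(3K)$ of duration
$$3K+\sum_{i<h}(b_i-a_{i+1}).\tag{5}$$

*Step 2: a shortest loop.* Two of the $K+1$ times $0,3,\dots,3K$ are linked. By compactness, there is a linked pair $s,s+\theta$ with $\theta\ge3$ minimal. Put $H=\lfloor(\theta-1)/2\rfloor\ge1$, so that $\theta<2H+3\le5H$. Consider the windows
$$I_j=[s+2j-1,\ s+2j]\subseteq[s+1,\ s+\theta-1],\qquad1\le j\le H.$$
Times in nonconsecutive windows differ by at least $3$ and by less than $\theta$, so they are not linked. Each cell is therefore visited in at most two windows. If $n_j$ cells are visited in $I_j$, then $\sum_jn_j\le2K$. In particular, $H\le2K$.

For each $j$, choose a cell whose set $T_j\subseteq I_j$ of visiting times has measure at least $1/n_j$. The set $A_j=\max T_j-T_j\subseteq[0,1]$ is compact. A jump from $\max T_j$ back to a point of $T_j$ can add any element of $A_j$ to (5). By the Cauchy–Schwarz inequality,
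$$\sum_j\mu(A_j)\ge\sum_j\frac1{n_j}\ge\frac{H^2}{2K}.$$

*Step 3: adjusting the duration.* Put $r=\lceil10K/H\rceil$. Then $rH\le12K$ and $(r-1)\theta<50K$. Let $A\subseteq[0,12K]$ be the Minkowski sum of $r$ copies of each $A_j$.

Each $A_j$ embeds in $\mathbb R/\theta\mathbb Z$, and the measures of the summands add up to at least $rH^2/(2K)\ge5H>\theta$. By (4), the image of $A$ in the circle has full measure. Being compact, it is the whole circle. Hence
$$m=3K+\alpha+\nu\theta\qquad\text{for some }\alpha\in A,\ \nu\in\mathbb Z.$$
Since $\nu\theta\ge50K>(r-1)\theta$, we have $\nu\ge r$.

Now follow $\xi$, jumping from $s+\theta$ back to $s$ exactly $\nu$ times. During each of the first $r$ passes, also make one jump in each window, choosing the delays so that they sum to $\alpha$. The windows are at distance at least one from each other and from $s$ and $s+\theta$. Step 1 therefore applies, and the duration (5) equals $m$. ∎

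### C. Long holds for discrete-time plants

For (D) no polynomial bound is possible, as Section V shows. We instead search all holds implicitly, using two known results.

- *Chrobak normal form* [10], [11]. Given an $N$-state nondeterministic automaton over one letter, one can compute in polynomial time an integer $m_0=O(N^2)$, positive integers $d_i$ with $\sum_id_i\le N$, and sets $E_i\subseteq\mathbb Z/d_i\mathbb Z$ with the following property. For $m\ge m_0$, the word of length $m$ is rejected if and only if $m\bmod d_i\in E_i$ for all $i$.
- *Landau's bound* [17]. Positive integers with sum at most $N$ have least common multiple at most $\exp O(\sqrt{N\log N})$.

The next proof adapts the automaton comparison algorithm of [13] so that it returns a hold.

**Lemma 4.** Given $q\in\widetilde X$, $u\in\widetilde U$ and $P\subseteq\widetilde X$, one can decide in time $\exp O(N^{1/3}\log N)$ whether some admissible pair $(u,m)$ satisfies $\widetilde G^m(q,u)\subseteq P$. If so, one can find such a pair with $m\le\exp O(\sqrt{N\log N})$ in the same time.

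*Proof.* Suppose $\widetilde G^p(q,u)\not\subseteq\widetilde X_S$ for some $p\ge1$. A shortest offending path has distinct intermediate states, so the least such $p$ is at most $N+1$. This case can be detected directly, and only $m\le N$ must be tested.

Otherwise all holds are admissible. Regard $\widetilde G(\cdot,u)$ as an automaton on $\widetilde X$, with initial state $q$ and accepting set $\widetilde X\setminus P$. We seek a nonempty rejected word. Compute the normal form, with $m_0\ge1$, and test $m<m_0$ directly. It remains to solve the congruence conditions.

Put $y=N^{1/3}$. Call a prime *special* if it is at most $y$ or divides some $d_i>y^2$. Fewer than $y$ of the $d_i$ exceed $y^2$, and each has at most two prime factors above $y$. There are thus at most $3y$ special primes. Let $d$ be the least common multiple of the $d_i$, and let $d_*$ be its largest divisor composed of special primes. Every prime power dividing $d$ is at most $N$, so $d_*\le N^{3y}$.

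If a nonspecial prime $p$ divides $d_i$, then $d_i/p<y$, so $d_i/p$ divides $d_*$. Each condition therefore depends only on $m\bmod d_*$ and on $m\bmod p$ for at most one nonspecial prime $p$. Enumerate $m\bmod d_*$, and test the residues of each nonspecial prime divisor of $d$ separately. If a solution exists, the Chinese remainder theorem gives one in $[m_0,m_0+d)$. Landau's bound completes the proof. ∎

## IV. Self-triggered controller synthesis

Let $\widetilde M=\{1,\dots,65K\}$ for (S), and let $\widetilde M$ be the set of all positive integers for (D). For $P\subseteq\widetilde X$, define
$$\mathrm{Pre}(P)=\{q\in\widetilde X:\ \text{some }(u,m)\in\widetilde U\times\widetilde M\text{ is admissible at }q\text{ and }\widetilde G^m(q,u)\subseteq P\}.$$

**Algorithm 1.**

1. Set $P^{(0)}=\widetilde X_F$.
2. Compute $P^{(j+1)}=P^{(j)}\cup\mathrm{Pre}(P^{(j)})$ until no state is added. For (D), use Lemma 4.
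3. When a state $q$ is added, store a witnessing pair as $\widetilde C(q)$.
4. Return $\widetilde C$ and $\mathcal L(q)=\min\{j:q\in P^{(j)}\}$, where $\min\emptyset=\infty$.

Define $J(x)=0$ on $X_F$ and $J(x)=\mathcal L(Q(x))$ on $X_S\setminus X_F$. Let $P_S=\{x\in X_S:J(x)<\infty\}$. The refined controller stops on $X_F$ and is given by
$$C(x)=\widetilde C(Q(x)),\qquad x\in P_S\setminus X_F.$$
This is well defined, because $Q(x)\in\widetilde X_F$ implies $x\in X_F$. For the same reason, $J$ vanishes only on $X_F$.

**Theorem 1.** Under Assumption 1, the following hold for (D) and (S).

(i) Under $C$, every run at level $\delta$ from $x\in P_S$ completes with at most $J(x)$ communications. Thus $C$ is valid at level $\delta$ if $X_0\subseteq P_S$.

(ii) For each $x\in X_S$, every self-triggered controller has a run from $x$ at level $\delta+\gamma$ that does not complete with fewer than $J(x)$ communications. Thus (1) holds, and no controller is valid at level $\delta+\gamma$ if $X_0\not\subseteq P_S$.

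(iii) For (S), the holds of $C$ are at most $65K=O(\gamma^{-n})$, and Algorithm 1 takes $O(|\widetilde U|\gamma^{-4n})$ operations.

(iv) For (D), the holds of $C$ are at most $\exp O(\sqrt{\gamma^{-n}\log(1/\gamma)})$, and Algorithm 1 takes $|\widetilde U|\exp O(\gamma^{-n/3}\log(1/\gamma))$ operations.

*Proof.* (i) Let $1\le J(x)=j<\infty$ and $C(x)=(u,m)$. By Lemma 2(a), this pair is $\delta$-safe, and every $x'\in R^m_\delta(x,u)$ satisfies $Q(x')\in P^{(j-1)}$. Hence $J(x')\le j-1$, and induction applies.

(ii) The case $x\in X_F$ is trivial. Otherwise, we build the run while maintaining a current state $x\in X_S\setminus X_F$ and a point $q\in\widetilde X$ with $\|x-q\|\le\eta$. Initially $q=Q(x)$.

Suppose the controller chooses $(u,m)$. If this pair is not $(\delta+\gamma)$-safe, let the disturbance drive the state out of $X_S$. The run then never completes.

Otherwise the pair is also $\rho$-safe. Put $m'=3K$ if the plant is (S) and $m>65K$, and put $m'=m$ in all other cases. Then $m'\in\widetilde M$ and $m'\le m$. By Lemmas 2(b) and 3, the pair $(\tilde u,m')$ is admissible at $q$, and
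$$\widetilde G^{m'}(q,\tilde u)+\mathcal B_\eta\subseteq R^{m'}_\rho(x,u)\subseteq R^m_{\delta+\gamma}(x,u).\tag{6}$$
Let $q'$ maximize $\mathcal L$ over $\widetilde G^{m'}(q,\tilde u)$. The definition of $\mathrm{Pre}$ gives $\mathcal L(q')\ge\mathcal L(q)-1$. If $\mathcal L(q)\ge2$, then $q'\notin\widetilde X_F$, so there is a point $x'\in\mathcal B_\eta(q')\setminus X_F$. By (6), the disturbance can make $x'$ the state at the next communication. Continue with $(x',q')$.

Unless safety is violated first, this keeps $x_{k_\ell}$ outside $X_F$ for every $\ell$ smaller than the initial value of $J$. The argument includes the case where that value is infinite.

(iii) Computing all sets $\widetilde G^p(q,u)$ with $p\le65K$ takes $O(|\widetilde U|KN^3)$ operations. There are at most $N+1$ rounds, each with $O(|\widetilde U|KN)$ inclusion tests of cost $O(N)$.

(iv) The algorithm calls Lemma 4 at most $|\widetilde U|N(N+1)$ times. ∎

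The controller $C$ is a lookup table. For the undisturbed plant of [1], the hold can instead be chosen by predicting an event from the measured state, a standard idea in self-triggered control [2], [18]. This removes the superpolynomial costs in (iv).

**Theorem 2.** For (D) with $\delta=0$, under Assumption 1, there are a controller $C'$ and a function $J'\le J$ that satisfy Theorem 1(i) and (ii), with $P_S=\{J'<\infty\}$. Synthesis takes $O(|\widetilde U|\gamma^{-4n})$ operations. Each hold is at most $N=O(\gamma^{-n})$ and is computed online with at most $N$ evaluations of $f$.

*Proof.* For $u\in\widetilde U$ and $P\subseteq\widetilde X$, define
$$Y_0=\emptyset,\qquad Y_{i+1}=\{q\in\widetilde X:\widetilde G(q,u)\subseteq\widetilde X_S\cap(P\cup Y_i)\}.$$
These sets increase and are constant from $i=N$ on. Let $\mathrm{Pre}'(P)$ be the union of the sets $Y_N$ over $u\in\widetilde U$.

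If $(u,m)$ witnesses $q\in\mathrm{Pre}(P)$, induction gives $\widetilde G^{m-i}(q,u)\subseteq Y_i$ for $1\le i\le m$. Hence $\mathrm{Pre}(P)\subseteq\mathrm{Pre}'(P)$. Run Algorithm 1 with $\mathrm{Pre}'$, storing only the witnessing input. This takes $O(|\widetilde U|N^4)$ operations. Both operators are monotone, so the resulting function satisfies $J'\le J$, and (ii) follows.

Let $1\le J'(x)=j<\infty$, and let $u$ be the input stored at $Q(x)$. Every path of $\widetilde G(\cdot,u)$ from $Q(x)$ moves through $\widetilde X_S$ into the new set $P^{(j-1)}$ within $N$ steps. By Lemma 2(a), applied one step at a time, the quantized trajectory from $x$ is such a path. The controller simulates this trajectory and uses its first entry time into $P^{(j-1)}$ as the hold. Then (i) follows as before. ∎

**Remark 1 (Comparison with [1]).** Suppose the algorithm of [1], with parameters $\varepsilon\ge\eta_x$ and $M_{\max}$, assigns the finite label $j$ to a lattice point $\tilde x$. Its $p$-step successors are the lattice points in closed balls of radius $L^p\varepsilon+\eta_x$ about the nominal successors. Only finitely many balls are involved, so for some $\sigma>0$, enlarging them by $\sigma$ adds no lattice point.

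Let $\gamma\sum_{0\le i<M_{\max}}L^i\le\sigma$ and $\|x-\tilde x\|\le\varepsilon$. Along a hold from $x$ at level $\gamma$, the nearest lattice points are still successors of $\tilde x$ in the model of [1]. Induction on $j$ gives $V_\gamma(x)\le j$, and (1) with $\delta=0$ gives $J(x)\le j$. Thus, for all small $\gamma$, our winning set contains that of [1] and our communication bound is no larger.

**Remark 2 (Exact optimality).** The function $v(\delta)=\sup_{x\in X_0}V_\delta(x)$ is nondecreasing, with values in $\{0,1,\dots,\infty\}$. For each $\delta$ outside a countable set, we therefore have $v(\delta+\gamma)=v(\delta)$ for all small $\gamma$. Then $\sup_{X_0}J$ equals the optimum $v(\delta)$.

## V. Sharpness of the bounds

All plants in this section have a single input value, which we omit. Their Lipschitz constants, $\|f(0)\|$ and $\max_{X_S}\|x\|$ are bounded in terms of $n$ alone. Rescaling space by a factor multiplies the disturbance level by that factor and preserves the Lipschitz constant.

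### A. Sampled and undisturbed plants

**Theorem 3.** For every $n\ge1$ and all small $\gamma$, there are a plant (S), sets $X_S,X_F$ and a state $x_0$ with $V_\gamma(x_0)=1$ whose undisturbed trajectory needs $\Omega(\gamma^{-n})$ steps to reach $X_F$. The same holds for (D). Hence Problem 1 with $\delta=0$ can require holds of length $\Omega(\gamma^{-n})$.

*Proof.* Let $b=\lfloor1/\gamma\rfloor$ and $\lambda=b^n$. Traverse the grid $\{1,\dots,b\}^n$ by the usual back-and-forth Hamiltonian path. Thicken it to a thin tube made of $\lambda$ copies of two fixed smooth pieces, one straight and one an elbow. This gives an embedding $\Psi$ of
$$Y=[0,\lambda]\times\{z\in\mathbb R^{n-1}:\|z\|\le1\}$$
into $[0,b+1]^n$. Since the pieces are fixed and occupy distinct unit cubes, there is a constant $c=c(n)$ that bounds $\|D\Psi\|$, $\|(D\Psi)^{-1}\|$ and $\|D^2\Psi\|$, and for which $\|\Psi(y)-\Psi(y')\|\ge\min\{1,\|y-y'\|\}/c$.

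Push forward by $\Psi$ the bounded Lipschitz field
$$\dot s=\min\{1,\lambda-1-s\},\qquad\dot z=-z.$$
The result is Lipschitz on $\Psi(Y)$, uniformly in $b$. Extend it to $\mathbb R^n$ by Kirszbraun's theorem. Take $X_S=\Psi(Y)$, $X_F=\Psi(Y\cap\{s\ge\lambda-2\})$ and $x_0=\Psi(1,0)$.

A disturbance of size $1/(2c)$ has size at most $1/2$ in the coordinates $(s,z)$. Thus $\|z\|\le1/2$ and $s\le\lambda-1/2$ at all times, and $\dot s\ge1/2$ whenever $s\le\lambda-2$. A hold of $2\lambda$ steps is therefore safe and ends in $X_F$. The undisturbed solution needs time $\lambda-3$. Rescaling by $2c\gamma$ proves the claim for (S).

For (D), take the time-one map of the plant constructed for the margin $\kappa\gamma$, and apply the second inclusion of Lemma 1. ∎

### B. Disturbed discrete-time plants

The next construction spreads the uncertainty over many repelling periodic orbits. A single hold succeeds only if it ends at an allowed phase of every orbit.

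**Lemma 5.** Let $n\ge2$, $b=2^\nu\ge4$ and $0<\gamma\le1/b$. Let $d_1,\dots,d_r\ge2$ be distinct integers with $\sum_id_i\le b^n/8$, and let $E_i\subseteq\mathbb Z/d_i\mathbb Z$. There are an explicit plant (D), a compact set $X_F\subseteq X_S=[-24,24]^n$ and a state $x_0\in X_S\setminus X_F$ with the following property. For every $\delta\in[\gamma,2\gamma]$, all holds are $\delta$-safe at $x_0$, and, with $t_0=\nu+2$,
$$R^m_\delta(x_0)\subseteq X_F\iff m\ge t_0\ \text{ and }\ (m-t_0)\bmod d_i\in E_i\text{ for all }i.\tag{7}$$

*Proof.* We work at levels $\delta\in[1/8,1/4]$ and rescale by $8\gamma$ at the end.

*Step 1: disjoint paths.* Call the points of $\{b,\dots,2b\}\times\{0,\dots,b\}^{n-1}$ *sites*. Let $A$ be the box formed by the closed unit cubes centered at the sites. Order the columns $\{b,\dots,2b\}\times\{z\}$ along a Hamiltonian path of $\{0,\dots,b\}^{n-1}$.

Give each $i$ its own block of $\lceil d_i/b\rceil$ consecutive columns. There are enough columns. Indeed, distinctness gives $r^2/2\le b^n/8$, so $r\le b^{n/2}/2\le b^{n-1}/2$, and at most $r+b^{n-1}/8$ columns are used.

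In block $i$, start at the site $a_i$ of the first column that has first coordinate $b$. Continue up and down the columns through sites with first coordinate above $b$, until $d_i$ sites have been visited. This gives disjoint grid paths. Let $I$ be the set of their sites.

*Step 2: cycling each path.* For adjacent sites $a,a'$, take the ellipsoid centered at their midpoint, with semi-axis $1$ along $a'-a$ and $1/2$ in the other directions. It lies in the union of their two cubes. In affine coordinates $y$ that make it the unit ball, rotate $y$ by the angle $2\pi(1-\|y\|)$ in a fixed plane containing the long axis. This *twist* exchanges $a$ and $a'$ and fixes the boundary. It and its inverse have Lipschitz constant at most $2(1+2\pi)<15$.

Apply simultaneously the twists of all odd-numbered edges of the paths, and then those of all even-numbered edges. Within each stage the ellipsoids have disjoint interiors, and all other points are fixed. The resulting homeomorphism $h$ preserves $A$, and $h$ and $h^{-1}$ are $\beta$-Lipschitz with $\beta=225$. On path $i$, the map $h$ is a product of all adjacent transpositions, each used once. It is therefore a cycle of length $d_i$.

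*Step 3: making the cycles repelling.* Define
$$g(y)=a+\Pi_{\mathcal B_{1/2}}(2\beta(y-a))\qquad\text{for }y\in\mathcal B_{1/2}(a),\ a\in I,$$
and $g(y)=y$ elsewhere. This map is $2\beta$-Lipschitz and preserves $A$. Put $f_A=g\circ h\circ\Pi_A$. Then $f_A=h$ on $I$. We claim that, for $a\in I$ and $\|w\|\le1/4$,
$$f_A(x)+w\in\mathcal B^\circ_{1/4}(a)\ \Longrightarrow\ x\in\mathcal B^\circ_{1/4}(h^{-1}(a)).\tag{8}$$
The premise gives $\|f_A(x)-a\|<1/2$. By the definition of $g$, we get $\|h(\Pi_Ax)-a\|<1/(4\beta)$, and hence $\|\Pi_Ax-h^{-1}(a)\|<1/4$. So $\Pi_Ax$ is interior to $A$, which forces $x=\Pi_Ax$. This proves (8).

*Step 4: spreading the uncertainty.* Let $Z_j=\{2^j\}\times[0,2^j]^{n-1}$. Writing $x^{(1)}$ for the first coordinate, set
$$f(x)=\begin{cases}0,&x^{(1)}\le-1,\\ \Pi_{Z_0}(8\sqrt n\,x),&|x^{(1)}|\le1/4,\\ 2\Pi_{Z_j}(x),&|x^{(1)}-2^j|\le1/4,\quad0\le j<\nu,\\ f_A(x),&x^{(1)}\ge b-3/4.\end{cases}$$
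In each gap between these slabs, interpolate the two neighboring formulas with weights affine in $x^{(1)}$. Each formula is globally Lipschitz, with a constant depending only on $n$. The two formulas next to a gap are bounded in norm by $12\sqrt n$ times its width. Hence $f$ is Lipschitz with a constant depending only on $n$.

Let $x_0=(-1,0,\dots,0)$. Then $R^1_\delta(x_0)=\mathcal B_\delta$. Since $Z_0\subseteq\mathcal B_{\sqrt n}$, we have $f(\mathcal B_\delta)=Z_0$. By induction,
$$R^{j+2}_\delta(x_0)=Z_j+\mathcal B_\delta,\qquad0\le j\le\nu.$$

*Step 5: the target.* At time $t_0$ the reachable set contains every $a_i$, and it misses $\mathcal B^\circ_{1/4}(a)$ for every other $a\in I$. From then on the state stays in $A+\mathcal B_{1/4}$, where $f=f_A$. At time $t_0+t$, the reachable set therefore contains every $h^t(a_i)$. By (8), it misses $\mathcal B^\circ_{1/4}(a)$ for every other $a\in I$. Before time $t_0$ it is disjoint from $A+\mathcal B_{1/4}$. Thus (7) holds for
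$$X_F=(A+\mathcal B_{1/4})\setminus\bigcup_i\ \bigcup_{t\bmod d_i\notin E_i}\mathcal B^\circ_{1/4}(h^t(a_i)).$$
The target and all runs from $x_0$ lie in $[-3b,3b]^n$, which rescaling by $8\gamma$ maps into $[-24,24]^n$. ∎

**Theorem 4.** Fix $n\ge2$, and consider (D) with $\delta=\gamma$.

(i) For all small $\gamma$, there is an instance on which every solution of Problem 1 uses a hold of length $\exp\Omega(\sqrt{\gamma^{-n}\log(1/\gamma)})$.

(ii) Consider the instances of Lemma 5 with $\gamma=1/b$, specified by $b$, $d_i$ and $E_i$ in unary. Computing a value $J(x_0)$ that satisfies (1) is NP-hard. Under ETH, it cannot be done in time $\exp O(\gamma^{-n/3+\epsilon})$ for any $\epsilon>0$.

*Proof.* (i) Let $b$ be the largest power of two with $b\le1/\gamma$. Let the $d_i$ be the primes up to $z=c\sqrt{b^n\log b}$. By Chebyshev's estimates, their sum is $O(z^2/\log z)$, which is at most $b^n/8$ for a small constant $c>0$, and their product is $e^{\Omega(z)}$. Take $E_i=\{-1\}$. By (7), $V_{2\gamma}(x_0)=1$, so a solution must use a single hold from $x_0$. By (7) at level $\gamma$, this hold is at least $t_0+\prod_id_i-1$.

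(ii) We use the encoding of graph coloring from [12], which builds on [9]. Take a graph with $e$ edges and no isolated vertices, and assign the $v$-th odd prime $p_v$ to vertex $v$. For each edge $\{v,v'\}$, use the modulus $p_vp_{v'}$. Allow those residues whose reductions modulo $p_v$ and $p_{v'}$ are distinct elements of $\{0,1,2\}$. By the Chinese remainder theorem, the conditions have a common solution exactly when the graph is 3-colorable.

The moduli are distinct and have sum $O(e^3\log^2e)$. Lemma 5 therefore applies with $b^n=O(e^3\log^2e)$. If the graph is 3-colorable, then $V_{2\gamma}(x_0)=1$. Otherwise $V_\gamma(x_0)\ge2$. Any value satisfying (1) distinguishes these cases, which proves NP-hardness. The stated running time would decide 3-colorability in time $2^{o(e)}$, which contradicts ETH [19]. ∎

## VI. Illustrative example

A linear plant already separates our design from that of [1]. For an integer $s\ge2$, consider (D) with $\delta=0$ and
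$$f(x,u)=(x^{(1)}+x^{(2)},\,u),\qquad U=[0,1/s],\qquad L=\sqrt2.$$
Let $X_0=\{0\}$, $X_S=[-1,2]\times[-1,1]$, $X_F=[1/2,2]\times[-1,1]$ and $\gamma=1/(10s)$.

Hold $u=1/s$ for $s+1$ steps at level $\gamma$. The nominal first coordinate moves monotonically from $0$ to $1$, and the disturbance changes it by at most $(2s+1)\gamma\le1/4$. Also $|x^{(2)}|\le11\gamma<1$. Hence $V_\gamma(0)=1$, and Theorems 1 and 2 give controllers with one communication, using $\eta=\gamma/(8+4\sqrt2)$.

Any run of the undisturbed plant needs at least $s/2$ steps. In the model of [1], a hold of $m$ steps is accepted only if a ball of radius $2^{m/2}\varepsilon$ fits in $X_S$. One communication therefore requires $\eta_x\le\varepsilon\le2^{-s/4}$. For $s=200$ this is below $10^{-15}$, whereas our quantization parameter is about $3.7\times10^{-5}$.

## VII. Conclusions and future work

We strengthened the sufficient condition of [1] to a design that is complete and uses the fewest communications, both up to an arbitrarily small disturbance margin. In fixed dimension, holds of length $O(\gamma^{-n})$ suffice for sampled plants and for undisturbed discrete-time plants. Disturbed discrete-time plants can require superpolynomial holds already in the plane, and their synthesis problem is NP-hard.

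The polynomial running times have not been optimized, and the size of the model remains exponential in $n$. It would also be of interest to obtain similar bounds for safety between sampling instants, and for the average communication rate under the temporal logic specifications of [3], [4].
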